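\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\def\ep{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{thmA}{Theorem A}

\begin{document}
\title{What Student's Interval Covers When No Moments Are Assumed: Sharp Results for Small and Big Data Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Take the usual upper confidence limit for a mean, the sample mean plus $z$ standard errors, based on $n\ge2$ i.i.d.\ observations. Let $z\ge1$ and $\alpha=1-\Phi(z)$. We prove that, for every distribution, this is a valid $1-\alpha$ upper limit for the mean of what remains of the population when its top fraction $1-\alpha^{1/n}\le\log(1/\alpha)/n$ is discarded. No finite confidence limit can do with a smaller fraction, and for $0\le z<1$ the statement fails in large samples. For $z\ge1$ we deduce the least constant that must be added to the limit to make it valid for the mean itself under a moment bound, and an empirical Bernstein inequality with both constants optimal. For an arbitrary big data set, sub-sampled with replacement, we find up to one record how many records a one sided guarantee has to exempt. The proofs combine a new inequality for Dirichlet weighted means with the theorem of Vlassis and Thomas on Gaffke's test.
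\end{abstract}

\section{\normalsize{Introduction}}\label{intro}
This paper asks what the normal theory confidence interval for a mean guarantees when the sample is small, or when it is a small part of a big data set about which nothing is known.

Unless we say otherwise, $X,X_1,\ldots,X_n$, $n\ge2$, are i.i.d.\ real random variables with distribution function $F$ and quantile function $F^{-1}$. No moments are assumed. When the mean exists it is denoted by $\mu$. Put
\[
\bar X_n:=\frac1n\sum_{i=1}^nX_i,\qquad S_n^2:=\frac1n\sum_{i=1}^n(X_i-\bar X_n)^2,\qquad s_n:=\frac{S_n}{\sqrt{n-1}},
\]
so that $s_n$ is the usual standard error. The Student pivot with cutoff point $z$ gives the confidence limits
\begin{equation}\label{limits}
L_n:=\bar X_n-zs_n,\qquad U_n:=\bar X_n+zs_n .
\end{equation}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Throughout,
\begin{equation}\label{beta}
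\alpha:=1-\Phi(z),\qquad \beta_n:=\alpha^{1/n},\qquad \ep_n:=1-\beta_n\le\frac{\log(1/\alpha)}{n}.
\end{equation}
For $0<\ep<1$ define the one sided trimmed means
\[
\mu^-(\ep):=\frac1{1-\ep}\int_0^{1-\ep}F^{-1}(t)\,dt,\qquad
\mu^+(\ep):=\frac1{1-\ep}\int_\ep^{1}F^{-1}(t)\,dt .
\]
They exist for every $F$, in $[-\infty,\infty)$ and in $(-\infty,\infty]$ respectively.

Under a third moment condition each limit in (\ref{limits}) covers $\mu$ with probability $1-\alpha+O(n^{-1/2})$ (cf.\ Bentkus and G\"otze \cite{BG}, and Hall and Jing \cite{HJ}). Cs\"org\H{o} and Nasari \cite{CN} sought an error of order $1/n$ by randomizing the pivot with multinomial weights. They used the same weights to estimate the mean of a big data set from a sub-sample. Their Corollary 2.3 requires three or four moments and gives bounds of the form $\delta+O(1/n)$, where the second term depends on the fixed number $\delta>0$. Without some condition on $F$ there is no useful interval for $\mu$ at all (cf.\ Bahadur and Savage \cite{BS}).

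We measure the error in another way. We insist on the nominal level, and ask how much of the population has to be set aside for that level to hold. Measured so, the error of the unmodified Student limits is of order $1/n$, and it can be found exactly. For every $n\ge2$ and $z\ge1$ we show that
\begin{equation}\label{headline}
\inf_F\,P\big(\mu^-(\ep_n)\le U_n\big)=\Phi(z),
\end{equation}
where $F$ ranges over all distributions on the line. For $\alpha=0.05$ the fraction $\ep_n$ is below $3/n$. This is the number in the ``rule of three'' (cf.\ \cite{HL}): a part of the population of mass $\ep_n$ is missed by the sample with probability $\alpha$. Every finite limit has to give up that much, and (\ref{headline}) says that Student's limit gives up nothing more. Skewness, heavy tails, discreteness and the estimation of the variance are all paid for by the same fraction.

Intervals for $\mu$ that are valid for each $n$ and asymptotically as short as Student's are known under boundedness (cf.\ Romano and Wolf \cite{RW}, Martinez-Taboada and Ramdas \cite{MR}, and Orabona \cite{Or}) and under known moment bounds (cf.\ Derumigny \emph{et al.} \cite{DGG}, and Ramdas and Martinez-Taboada \cite{RM}). Closest to this paper is the test of Gaffke \cite{Ga}, which is based on Dirichlet random weights. Vlassis and Thomas \cite{VT} proved that it is valid, and Ming \emph{et al.} \cite{Mi} proved that the resulting interval for a bounded mean is asymptotically efficient. Our main tool, Theorem \ref{dirichlet}, compares Gaffke's limit with Student's on every sample of every size $n\ge2$. The theorem of \cite{VT}, stated below as Theorem A, is the only recent result that we use without proof.

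The paper is arranged as follows. Section \ref{main} states (\ref{headline}), its optimality and the inequality behind it, and Section \ref{numerical} gives some numerical values. Section \ref{mean} treats the mean $\mu$ itself, Section \ref{big} big data sets, and Section \ref{df} distribution functions. The proofs are in Section \ref{proofs} and in two appendices.

\section{\normalsize{The exact level of the Student limits $L_n$ and $U_n$}}\label{main}

\begin{thm}\label{level}
Let $n\ge2$ and $z\ge1$. Then, with suprema over all distribution functions $F$,
\[
(A)\qquad \sup_FP\big(U_n<\mu^-(\ep_n)\big)=\sup_FP\big(L_n>\mu^+(\ep_n)\big)=\alpha .
\]
Consequently, for every $F$,
\[
(B)\qquad P\big([L_n,U_n]\ \text{meets}\ [\mu^-(\ep_n),\mu^+(\ep_n)]\big)\ge1-2\alpha .
\]
\end{thm}

\begin{remark}
The event in (B) says that $[L_n,U_n]$ contains a trimmed mean $\beta_n^{-1}\int_t^{t+\beta_n}F^{-1}$ with $0\le t\le\ep_n$. The total mass trimmed is $\ep_n$, and its division between the two tails may depend on the sample. The condition $z\ge1$ allows every $\alpha\le0.158$. Since the cutoff points of the $t$-distribution exceed the normal ones, the coverage guarantees hold for them as well.
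\end{remark}

Neither the fraction $\ep_n$ in (A) nor the condition on $z$ can be improved.

\begin{thm}\label{sharp}
(A) Let $0<\alpha<1$ and $0<\ep<\ep_n$. Every real valued, possibly randomized, statistic $\tilde U$ of $X_1,\ldots,X_n$ satisfies
\[
\sup_FP\big(\tilde U<\mu^-(\ep)\big)\ge(1-\ep)^n>\alpha .
\]
(B) Let $0\le z<1$. For every positive sequence $\ep_n'\to0$,
\[
\liminf_{n\to\infty}\ \sup_FP\big(U_n<\mu^-(\ep_n')\big)>\alpha .
\]
\end{thm}

Random weights enter only through the proof. Let $(D_0,\ldots,D_n)$ be uniformly distributed on the simplex $\{d_j\ge0,\ \sum_{j=0}^nd_j=1\}$. These are the Bayesian bootstrap weights of Rubin \cite{Ru}, with one extra point. For $y\in\mathbb R^n$ write
\[
\bar y:=\frac1n\sum_{i=1}^ny_i,\qquad s(y):=\Big(\frac{\sum_{i=1}^n(y_i-\bar y)^2}{n(n-1)}\Big)^{1/2}.
\]

\begin{thm}\label{dirichlet}
Let $n\ge2$ and $z\ge1$. For every nonzero $y\in[0,\infty)^n$,
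\[
P\Big(\sum_{i=1}^nD_iy_i\le\beta_n\big(\bar y-z\,s(y)\big)\Big)\le\alpha .
\]
Equality holds when $y_1=\cdots=y_n$.
\end{thm}

The following known result transfers Theorem \ref{dirichlet} from the weights to the data.

\begin{thmA}[Vlassis and Thomas \cite{VT}]
For $y\in[0,\infty)^n$ let $\pi(y):=P(\sum_{i=1}^nD_iy_i\le1)$. If $Y_1,\ldots,Y_n$ are independent and nonnegative, with $EY_i\le1$ for all $i$, then $P(\pi(Y_1,\ldots,Y_n)\le\alpha)\le\alpha$ for every $0<\alpha<1$.
\end{thmA}

Together they give a Studentized form of Markov's inequality.

\begin{corollary}\label{markov}
Let $n\ge2$ and $z\ge1$. If $Y=(Y_1,\ldots,Y_n)$ has independent nonnegative components, with $EY_i\le\nu$ for all $i$, then
\[
P\big(\beta_n(\bar Y-z\,s(Y))>\nu\big)\le\alpha .
\]
\end{corollary}

\section{\normalsize{Numerical values}}\label{numerical}
Table 1 gives the fraction $\ep_n$ of Theorem \ref{level}, computed from (\ref{beta}). The first three sample sizes are among those simulated in \cite{CN}. The entries apply to all distributions.

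\begin{table}[ht]
\caption{\small{The fraction $\ep_n$}}
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
\hline\hline
$\alpha$&$z$&$n=20$&$n=30$&$n=40$&$n=1000$\\
\hline
0.05&1.645&0.139&0.095&0.072&0.0030\\
0.025&1.960&0.168&0.116&0.088&0.0037\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{\normalsize{Confidence limits for the population mean $\mu$}}\label{mean}
The target in Theorem \ref{level} depends on $n$ and $\alpha$, and the theorem does not claim that $U_n$ covers $\mu$. However,
\[
\mu-\mu^-(\ep_n)=\beta_n^{-1}\int_{\beta_n}^1\big(F^{-1}(t)-\mu\big)\,dt .
\]
For a fixed $F$ with finite variance this is $o(n^{-1/2})$, by the Cauchy--Schwarz inequality. Any a priori bound on this difference turns $U_n$ into a limit for $\mu$, and for the usual classes of distributions nothing is lost in doing so.

Call a class $\mathcal F$ of distributions with finite means \emph{closed under averaging} if, together with the law of $X$, it contains the law of every conditional expectation $E(X|\mathcal G)$. Classes defined by a bound on the range, or on an absolute moment of order at least one, have this property.

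\begin{thm}\label{class}
Let $n\ge2$, $z\ge1$ and $\delta\ge0$, and let $\mathcal F$ be closed under averaging. Then $P(\mu\le U_n+\delta)\ge1-\alpha$ for all $F\in\mathcal F$ if and only if
\[
\delta\ge\delta_n(\mathcal F):=\sup_{F\in\mathcal F}\big(\mu-\mu^-(\ep_n)\big).
\]
For the distributions on $[0,1]$ we have $\delta_n(\mathcal F)=\ep_n$. For those with $E|X-\mu|^p\le M^p$, where $p\ge1$, we have
\[
\delta_n(\mathcal F)=M\big(\beta_n+\beta_n^p\,\ep_n^{1-p}\big)^{-1/p}.
\]
\end{thm}

For $p>2$ the last quantity is asymptotic to $M(\log(1/\alpha)/n)^{1-1/p}$, and so is negligible beside the standard error of a nondegenerate distribution.

\begin{corollary}\label{bernstein}
Let $0\le X\le1$, $n\ge2$ and $z\ge1$. With probability at least $1-\alpha$,
\begin{equation}\label{EB}
\mu\ \le\ \beta_nU_n+\ep_n\ \le\ \bar X_n+zs_n+\ep_n\ \le\ \bar X_n+zs_n+\frac{\log(1/\alpha)}{n}.
\end{equation}
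Likewise, $\mu\ge\beta_nL_n$ with probability at least $1-\alpha$.
\end{corollary}

\begin{remark}
Both constants in $\bar X_n+zs_n+\ep_n$ are optimal. The central limit theorem shows that $z$ cannot be replaced by a smaller number for all $n$. The proof of Theorem \ref{class} shows that $\ep_n$ cannot be lowered for any $n$, whatever multiple of $s_n$ is used. The empirical Bernstein limit of Maurer and Pontil \cite{MP} is $\bar X_n+\sqrt{2\log(2/\alpha)}\,s_n+7\log(2/\alpha)/(3(n-1))$. At $\alpha=0.025$ its margin is $2.96\,s_n+10.22/(n-1)$, against $1.96\,s_n+3.69/n$ in (\ref{EB}).
\end{remark}

\section{\normalsize{Confidence limits for the means of big data sets}}\label{big}
Let $x_1,\ldots,x_n$ be arbitrary real numbers. They need not come from any probability model. As in \cite{CN}, draw $m\ge2$ indices uniformly with replacement, let $w_i^{(n)}$ count the draws of the index $i$, and write $P_w$ for the law of these multinomial weights. Put
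\[
\bar X_{m,n}:=\frac1m\sum_{i=1}^nw_i^{(n)}x_i,\qquad
S^2_{m,n}:=\frac1m\sum_{i=1}^nw_i^{(n)}(x_i-\bar X_{m,n})^2,
\]
and let $L_{m,n}$ and $U_{m,n}$ be $\bar X_{m,n}\mp zS_{m,n}/\sqrt{m-1}$. For an integer $0\le r<n$, let $\bar x_r^-$ be the mean of the data set without its $r$ largest records, and $\bar x_r^+$ its mean without the $r$ smallest.

\begin{corollary}\label{bigdata}
(A) Let $z\ge1$ and $(1-r/n)^m\le\alpha$. Then, for every data set,
\[
P_w(\bar x_r^-\le U_{m,n})\ge1-\alpha\qquad\text{and}\qquad P_w(\bar x_r^+\ge L_{m,n})\ge1-\alpha .
\]
(B) Let $(1-(r+1)/n)^m>\alpha$. Then for every real valued, possibly randomized, function $\tilde U$ of the weights and the sampled records, there is a data set with $P(\bar x_r^-\le\tilde U)<1-\alpha$.
\end{corollary}

In particular, a sampling fraction $m/n\ge\log(1/\alpha)/r$ is enough for (A). Take $n=10^6$ and $m=31{,}623$, an example of \cite{CN}, and $\alpha=0.025$. Each Student limit is then valid for every data set once $117$ records are exempted, and no finite limit is valid if only $115$ are. When the range or a moment bound of the data set is known, Section \ref{mean}, applied to its empirical distribution, gives limits for the untrimmed mean.

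\begin{remark}
The interval of \cite{CN} with cutoff point $z'$ has half-length $z'S_{m,n}\{\sum_i(w_i^{(n)}/m-1/n)^2\}^{1/2}$. The sum is at least $1/m-1/n$. For $m<n$ that interval therefore contains $[L_{m,n},U_{m,n}]$ with $z=z'\sqrt{(1-1/m)(1-m/n)}$, and it inherits (A) whenever this $z$ is at least $1$. For fixed $z'>1$ and $m\le\sqrt n$, the loss of level is $O(1/m)$.
\end{remark}

\section{\normalsize{C.I.'s for the theoretical and empirical distributions}}\label{df}
Let $F_n$ be the empirical distribution function of $X_1,\ldots,X_n$. Corollary \ref{bernstein}, applied to the indicators of the events $\{X_i\le x\}$, reads as follows.

\begin{corollary}
Let $n\ge2$, $z\ge1$ and $x\in\mathbb R$. With probability at least $1-2\alpha$,
\[
\Big|F(x)-\beta_nF_n(x)-\frac{\ep_n}2\Big|\le\beta_nz\sqrt{\frac{F_n(x)(1-F_n(x))}{n-1}}+\frac{\ep_n}2 .
\]
\end{corollary}

This interval always contains the Clopper--Pearson interval. Indeed, if $y$ consists of $l\ge1$ ones and $n-l$ zeros, then $\sum D_iy_i$ has the beta distribution with parameters $l$ and $n+1-l$. Its $\alpha$-quantile is the lower Clopper--Pearson limit, so Theorem \ref{dirichlet} applies. The upper limit follows by symmetry. When computed from the sub-sample of Section \ref{big}, with $m$ in place of $n$, the interval covers the empirical distribution function of the big data set at $x$, at the same level.

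\section{\normalsize{Proofs}}\label{proofs}
We write $\beta$ and $\ep$ for $\beta_n$ and $\ep_n$, except in the proof of Theorem \ref{sharp}.

\subsection*{\normalsize{Three lemmas}}
Let $\eta,\eta_0,\eta_1,\ldots$ be independent standard exponential variables. For $a=(a_0,\ldots,a_n)\ne0$ put
\[
K(a):=P\Big(\sum_{j=0}^na_j\eta_j\ge0\Big).
\]
This is continuous in $a$. We may take $D_j=\eta_j/\sum_i\eta_i$. Hence, with $y_0:=0$,
\begin{equation}\label{G}
G(\nu):=P\Big(\sum_{i=1}^nD_iy_i\le\nu\Big)=K(\nu-y_0,\ldots,\nu-y_n).
\end{equation}
When $a$ has entries of both signs, define
\[
\psi(t):=\prod_{j=0}^n\frac1{1-ia_jt},\qquad \rho(x):=\frac1{2\pi}\int_{\mathbb R}\frac{\psi(t)}{1-ixt}\,dt .
\]
Thus $\rho(x)$ is the density of $\sum a_j\eta_j+x\eta$ at zero, and is positive. The function $\rho$ is continuously differentiable for $x\ne0$, and also at $0$ if at least three entries of $a$ are nonzero. Its divided differences are
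\[
\rho[x,x']:=\frac{\rho(x)-\rho(x')}{x-x'}=\frac1{2\pi}\int_{\mathbb R}\frac{it\,\psi(t)}{(1-ixt)(1-ix't)}\,dt,
\]
with $\rho[x,x]:=\rho'(x)$. Differentiating in the weights, which adds exponential summands, is a classical device in extremal problems of this kind (cf.\ Sz\'ekely and Bakirov \cite{SB}).

\begin{lemma}\label{identities}
Let $a$ have entries of both signs. All sums are over $0\le j\le n$.

(a) $K$ is $C^1$ near $a$, with $\partial K/\partial a_j=\rho(a_j)$, and
\begin{equation}\label{id1}
\sum\rho(a_j)=n\rho(0),\qquad \sum a_j\rho(a_j)=0 .
\end{equation}

(b) If at least three entries are nonzero, then $\rho(0)$ is locally a $C^1$ function of $a$, with partial derivatives $\rho[0,a_j]$, and
\begin{equation}\label{id2}
\sum\rho[0,a_j]=(n-1)\rho'(0).
\end{equation}

(c) For real $A$ and $B$ put $\chi(x):=\rho(x)-A-Bx$ and
\[
N(x):=A+B\sum a_j+2Bx+\sum\frac{a_j\chi(a_j)}{a_j-x}.
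\]
If two consecutive distinct values among the $a_j$ are both positive or both negative, then $N$ has a zero strictly between them.
\end{lemma}

\begin{proof}
The partial derivatives are obtained by differentiating $K=\frac12+\frac1\pi\int_0^\infty t^{-1}\operatorname{Im}\psi(t)\,dt$ and $\rho(0)=\frac1{2\pi}\int\psi$ under the integral sign. This is allowed because $\psi(t)=O(t^{-2})$ locally uniformly in $a$, and $\psi(t)=O(|t|^{-3})$ in case (b). Next,
\[
\frac{t\psi'(t)}{\psi(t)}=\sum\frac{ia_jt}{1-ia_jt}=\sum\frac1{1-ia_jt}-(n+1).
\]
The identities in (\ref{id1}) and (\ref{id2}) say, in turn, that the derivatives of $t\psi$, $\psi$ and $t^2\psi$ have integral zero.

For $x\ne0$, the same argument applied to $t\psi(t)/(1-ixt)$ gives
\[
\rho(x)+x\rho'(x)+\sum a_j\rho[x,a_j]=0 .
\]
Substitute $\rho(x)=\chi(x)+A+Bx$. For $x$ different from $0$ and from all $a_j$ we get
\[
x\chi'(x)+\chi(x)\Big(1+\sum\frac{a_j}{x-a_j}\Big)=-N(x).
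\]
With $W(x):=x^{-n}\prod_j(x-a_j)$ this reads $x(W\chi)'=-WN$. Since $W\chi$ vanishes at every nonzero $a_j$, Rolle's theorem gives (c).
\end{proof}

The next two lemmas are proved in Appendices 1 and 2.

\begin{lemma}\label{logconcave}
Let $q$ be a log-concave function on $(0,\infty)$ with $0<\int q<\infty$ and $\int(x-1)q(x)\,dx=0$. Then $\int(x-1)^2q(x)\,dx\ge0.59\,q(0+)$.
\end{lemma}

\begin{lemma}\label{onesigma}
If $a_0,\ldots,a_n$ are real and $\sum a_j^2=1$, then
\[
P\Big(\sum a_j(\eta_j-1)\ge1\Big)\le1-\Phi(1).
\]
In particular, $K(a)\le1-\Phi(1)$ whenever $\sum a_j=-(\sum a_j^2)^{1/2}<0$.
\end{lemma}

\subsection*{\normalsize{Proof of Theorem \ref{dirichlet}}}
For $z\ge1$ we have $\log(1/\alpha)>1.84$. Hence, for $n\ge2$,
\begin{equation}\label{numbers}
\frac1\beta>1+\frac{1.84}n+\frac{1.69}{n^2},\qquad (n+1)\ep>1.7 .
\end{equation}
The second inequality follows from the first, because
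\[
(n+1)(1.84n+1.69)-1.7(n^2+1.84n+1.69)=0.14n^2+0.402n-1.183>0 .
\]

Put $\xi(y,z):=\beta(\bar y-zs(y))$, where $\beta$ depends on $z$, and
\[
\Delta(y,z):=P\Big(\sum_{i=1}^nD_iy_i\le\xi(y,z)\Big)-(1-\Phi(z)).
\]
This function is continuous, and is unchanged when $y$ is multiplied by a positive number. On the compact set $\{y\ge0,\ \bar y=1\}$ some $y_i$ is at least $1$. So there $\Delta\le P(D_1\le\beta)$, which tends to $0$ as $z\to\infty$.

Suppose that the inequality of the theorem fails. Then $\Delta$ attains a positive maximum over all nonzero $y\ge0$ and all $z\ge1$. Fix a maximizer $(y,z)$, and write $\xi$ and $s$ for $\xi(y,z)$ and $s(y)$. Clearly $\xi>0$.

Write $\sum_{i\ge1}D_iy_i=RV$ with $R:=1-D_0$. Then $P(R\le r)=r^n$ on $[0,1]$. The variable $V$ is independent of $R$, and is the mean of $y_1,\ldots,y_n$ under weights that are uniform on the $(n-1)$-dimensional simplex. For constant $y$ this gives $\Delta=0$, which is the stated case of equality. So at the maximizer $s>0$. We reach a contradiction in four steps.

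\medskip\noindent
\emph{Step 1: one of $y_1,\ldots,y_n$ is zero.}
Suppose that they are all positive. Add a small number $t$, of either sign, to each of them. The probability in $\Delta$ becomes
\[
\Psi(t)=E\min\{1,r_t(V)\}^n,\qquad r_t(v):=\frac{\xi+\beta t}{v+t}.
\]
Let $p$ be the density of $V$. It is bounded and has one sided limits everywhere. Since $\partial r_t/\partial t=r_t(\beta-r_t)/(\xi+\beta t)$,
\[
\Psi'(t)=\frac{nJ(t)}{\xi+\beta t},\qquad J(t):=\int_{\xi-\ep t}^\infty r_t^n(\beta-r_t)\,p(v)\,dv .
\]
Put $q(r):=r^{n-2}p(\xi/r)$ for $0<r<1$. Up to the factor $n$, this is the joint density of $(R,RV)$ at $(r,\xi)$. That pair is a linear image of a uniform point of a simplex, so $q$ is log-concave. Its integral is positive because $\xi<\max y_i$.

Maximality gives $J(0)=0$. After the substitution $r=\xi/v$ this reads
\begin{equation}\label{centroid}
\int_0^1(\beta-r)q(r)\,dr=0 .
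\end{equation}
The left derivative of $J$ at $0$ is
\begin{align*}
J'(0-)&=-\ep^2q(1-)+\int_0^1\big\{n(\beta-r)^2-r(\beta-r)\big\}q(r)\,dr\\
&=-\ep^2q(1-)+(n+1)\int_0^1(\beta-r)^2q(r)\,dr,
\end{align*}
by (\ref{centroid}). Lemma \ref{logconcave}, in the variable $x=(1-r)/\ep$, shows that the last integral is at least $0.59\,\ep^3q(1-)$. It is also positive. Since $0.59\times1.7>1$, (\ref{numbers}) gives $J'(0-)>0$. Thus $\Psi'(t)<0$ and $\Psi(t)>\Psi(0)$ for small $t<0$, contrary to maximality.

\medskip\noindent
\emph{Step 2: $z>1$.}
Suppose that $z=1$, and scale $y$ so that $\bar y=1$. Then $s<1$, since $\xi>0$. By Step 1, $\sum_{i\ge1}(y_i-1)^2\ge1+1/(n-1)$, so $s\ge1/(n-1)$. Put
\[
b:=\sqrt{(n^2-1)s^2+1},\qquad \nu:=\frac{n-b}{n+1}=\frac{(n-1)(1-s^2)}{n+b}.
\]
The numbers $a_j=\nu-y_j$, $0\le j\le n$, have sum $-b$ and sum of squares $b^2$. By (\ref{G}) and Lemma \ref{onesigma}, $G(\nu)\le1-\Phi(1)$. As $ns\ge1$, we have $b\le ns+1/2$. Therefore
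\[
\frac{1-s}\nu=\frac{n+b}{(n-1)(1+s)}\le\frac n{n-1}+\frac1{2n}\le1+\frac{1.5}n+\frac2{n^2}<\frac1\beta ,
\]
by (\ref{numbers}). So $\xi<\nu$ and $\Delta\le0$, a contradiction.

\medskip\noindent
\emph{Step 3: a bound on the density $g:=G'$.}
We claim that
\begin{equation}\label{elasticity}
1+\frac{\xi g'(\xi)}{g(\xi)}\ge\frac{n(\bar y-\xi)}{\lambda-\xi},\qquad
\lambda:=\frac{\sum y_j^2}{\sum y_j}=\bar y+\frac{(n-1)s^2}{\bar y}.
\end{equation}
Both sides are scale invariant, so now scale $y$ so that $\xi=1$. Put $a_j:=1-y_j$. By Step 1, at least two of the $a_j$ equal $1$. At least one is negative, as $\lambda>\bar y>1$. By Lemma \ref{identities}, $G$ is $C^2$ near $1$, and
\[
g(1)=n\rho(0),\qquad g'(1)=n\sum_{j=0}^n\tau_j,\qquad \tau_j:=\rho[0,a_j].
\]
By (\ref{id1}), $\sum a_j\tau_j=-\rho(0)$ and $\sum a_j^2\tau_j=\rho(0)(n\bar y-n-1)$. Also $y_j(\lambda-y_j)=\lambda-1-(\lambda-2)a_j-a_j^2$. It follows that
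\[
\sum y_j(\lambda-y_j)\tau_j=(\lambda-1)\Big(\rho(0)+\sum\tau_j\Big)-n\rho(0)(\bar y-1).
\]
Since $\sum y_j(\lambda-y_j)=0$, (\ref{elasticity}) will follow if we find a number $\tau$ such that
\begin{equation}\label{termwise}
(\lambda-y_j)(\tau_j-\tau)\ge0\qquad\text{whenever }y_j>0 .
\end{equation}

For $1\le j\le n$, (\ref{G}) and Lemma \ref{identities}(a) give
\[
\frac{\partial\Delta}{\partial y_j}=\beta\rho(0)\Big(1-\frac{z(y_j-\bar y)}{(n-1)s}\Big)-\rho(a_j)=A+Ba_j-\rho(a_j)=-\chi(a_j),
\]
where $A$ does not depend on $j$ and $B=\beta z\rho(0)/((n-1)s)>0$. By maximality, $\chi(a_j)=0$ if $y_j>0$. By maximality and Step 1, $\chi(1)\ge0$. Hence the function of Lemma \ref{identities}(c) has the form
\[
N(x)=A+B\sum a_j+2Bx+\frac{C}{1-x},\qquad C\ge0 .
\]
It is strictly increasing on $(-\infty,1)$, and $N(0)=\sum\rho(a_j)-nA=n\chi(0)$. Furthermore,
\begin{equation}\label{tau}
\tau_j=B+\frac{\chi(0)}{y_j-1}\qquad\text{if }y_j>0\text{ and }y_j\ne1 .
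\end{equation}

Suppose first that $\chi(0)>0$. Then no $a_j$ is $0$. Also $N>0$ on $(0,1)$, so by Lemma \ref{identities}(c) no $a_j$ lies in $(0,1)$. Thus every positive $y_j$ exceeds $1$, and (\ref{tau}) gives (\ref{termwise}) with $\tau=B+\chi(0)/(\lambda-1)$.

Suppose next that $\chi(0)\le0$, and take $\tau=B$. Now $N<0$ on $(-\infty,0)$, so by Lemma \ref{identities}(c) the negative $a_j$ are all equal. There are three kinds of terms in (\ref{termwise}).
\begin{itemize}
\item If $y_j>1$, then $y_j=\max y_i\ge\lambda$, and $\tau_j\le B$ by (\ref{tau}).
\item If $0<y_j<1$, then $y_j<\lambda$, and $\tau_j\ge B$ by (\ref{tau}).
\item If $y_j=1$, then $y_j<\lambda$, $\chi(0)=0$ and $\tau_j=\rho'(0)$. Let $k\le n-2$ be the number of such indices. All the other $\tau_i$ are at least $B$, including those with $y_i=0$. So (\ref{id2}) gives $(n-1-k)\rho'(0)\ge(n+1-k)B$, whence $\tau_j\ge B$.
\end{itemize}
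This proves (\ref{termwise}), and with it (\ref{elasticity}).

\medskip\noindent
\emph{Step 4: the variation in $z$.}
Put
\[
h:=\frac{\varphi(z)}{1-\Phi(z)},\qquad u:=\frac{s}{\bar y-zs}>0,\qquad \omega:=u+\frac hn .
\]
With $y$ fixed, the derivatives in $z$ are $h'=h(h-z)$, $u'=u^2$ and $\xi'=-\xi\omega$. Hence $\partial\Delta/\partial z=\varphi(z)-g(\xi)\xi\omega$. By Step 2 this vanishes at the maximizer, and $\partial^2\Delta/\partial z^2\le0$ there. So the logarithmic derivative of $g(\xi)\xi\omega/\varphi(z)$ is nonnegative, that is,
\begin{equation}\label{second}
\omega^2\Big(1+\frac{\xi g'(\xi)}{g(\xi)}\Big)\le\omega'+z\omega=u^2+zu+\frac{h^2}n .
\end{equation}
The right side of (\ref{elasticity}) equals $n\Pi/(\Pi+(n-1)u^2)$, where $\Pi:=(1+zu)(\ep+zu)$. Therefore (\ref{elasticity}) and (\ref{second}) give
\[
0\ge n\omega^2\Pi-\big(\Pi+(n-1)u^2\big)\Big(u^2+zu+\frac{h^2}n\Big)=u\,(c_3u^3+c_2u^2+c_1u+c_0),
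\]
where
\begin{align*}
c_3&=(n-1)(z^2-1),\\
c_2&=z^2(2h-z)+(n-1)z\ep,\\
c_1&=(1+\ep)z(2h-z)+(n-1)\ep-(1-1/n)h^2,\\
c_0&=\ep(2h-z).
\end{align*}
The classical bounds $z<h<z+1/z$ show that $c_3$, $c_2$ and $c_0$ are positive. Moreover $z(2h-z)=h^2-(h-z)^2\ge1$, so that
\[
c_1\ge n\ep-(h-z)^2>n\ep-1>0
\]
by (\ref{numbers}). This contradiction proves the theorem. $\square$

\subsection*{\normalsize{Proof of Corollaries \ref{markov} and \ref{bernstein}}}
Corollary \ref{markov} is trivial for $\nu=0$. Let $\nu>0$. If $\beta(\bar Y-zs(Y))>\nu$, then $\pi(Y/\nu)\le\alpha$ by Theorem \ref{dirichlet}. By Theorem A this has probability at most $\alpha$. Corollary \ref{bernstein} follows on taking $Y_i=1-X_i$ and $Y_i=X_i$, and noting that $U_n\ge0$. $\square$

\subsection*{\normalsize{Proof of Theorem \ref{level}}}
By symmetry it is enough to treat $U_n$, and we may assume that $\mu^-:=\mu^-(\ep)$ is finite. We use the standard representation of a tail mean (cf.\ \cite{RU}). Put $b:=F^{-1}(\beta)$ and $Y_i:=\max(b-X_i,0)$. Then
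\[
EY_i=\int_0^\beta\big(b-F^{-1}(t)\big)\,dt=\beta(b-\mu^-).
\]
We have $\bar Y\ge b-\bar X_n$. We also have $s(Y)\le s_n$, because $s(y)^2$ is a multiple of $\sum_{i<j}(y_i-y_j)^2$ and $|Y_i-Y_j|\le|X_i-X_j|$. So $U_n<\mu^-$ implies
\[
\beta\big(\bar Y-zs(Y)\big)\ge\beta(b-U_n)>EY_1 ,
\]
which has probability at most $\alpha$ by Corollary \ref{markov}.

Conversely, let $P(X=0)=p<\beta$ and $P(X=1)=1-p$. Then $\mu^->0$, while $U_n=0$ with probability $p^n$. Letting $p\uparrow\beta$ completes the proof of (A). Part (B) follows by the union bound. $\square$

\subsection*{\normalsize{Proof of Theorem \ref{sharp}}}
(A) Let $P(X=0)=p<1-\ep$ and $P(X=x)=1-p$. As $x\to\infty$, $\mu^-(\ep)\to\infty$. The sample consists of zeros with probability $p^n$, and on that event the law of $\tilde U$ does not depend on $x$. So the supremum is at least $p^n$. Let $p\uparrow1-\ep$.

(B) Let $\Gamma_l:=\eta_1+\cdots+\eta_l$. By the one term Edgeworth expansion,
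\[
P\big(\Gamma_l\le l-z\sqrt l\big)=\alpha+\frac{(1-z^2)\varphi(z)}{3\sqrt l}+o(l^{-1/2}).
\]
Hence we can fix $l$ and $0<\lambda<l-z\sqrt l$ with $P(\Gamma_l\le\lambda)>\alpha$. Let $X=-1$ with probability $\lambda/n$, and $X=0$ otherwise. Then $n\mu^-(\ep_n')\to-\lambda$. If the sample has $k\ge l$ nonzero terms, then $ns_n\le\sqrt k$, and so
\[
nU_n\le-k+z\sqrt k\le-l+z\sqrt l<-\lambda .
\]
By the Poisson limit theorem, the probability that $k\ge l$ tends to $P(\Gamma_l\le\lambda)$. $\square$

\subsection*{\normalsize{Proof of Theorem \ref{class}}}
Sufficiency follows from Theorem \ref{level}. For necessity let $\delta<\delta_n(\mathcal F)$. By continuity there are $F\in\mathcal F$ and $0<\ep'<\ep$ with $\mu-\mu^-(\ep')>\delta$. Average $F^{-1}$ separately over $(0,1-\ep')$ and over $(1-\ep',1)$. The resulting law belongs to $\mathcal F$, has mean $\mu$, and puts mass $1-\ep'$ at the point $\mu^-(\ep')$. All observations equal that point with probability $(1-\ep')^n>\alpha$, and then $s_n=0$ and $U_n+\delta<\mu$.

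The same averaging with $\ep'=\ep$ shows that $\delta_n(\mathcal F)$ may be computed over the laws with mass $\beta$ at $\mu-d$ and mass $\ep$ at $\mu+d\beta/\ep$. For these $\mu-\mu^-(\ep)=d$. Their range is $d/\ep$, and their central absolute moment of order $p$ is $d^p(\beta+\beta^p\ep^{1-p})$. This gives the two formulas. $\square$

\subsection*{\normalsize{Proof of Corollary \ref{bigdata}}}
The $m$ sampled values are i.i.d.\ from the empirical distribution of the data set. In (A) we have $r/n\ge\ep_m$. So $\bar x_r^-\le\mu^-(\ep_m)$ and $\bar x_r^+\ge\mu^+(\ep_m)$ for that distribution, and Theorem \ref{level} applies.

For (B), let the first $r+1$ records equal $x>0$ and the others $0$. Then $\bar x_r^-=x/(n-r)$. None of these $r+1$ records is drawn with probability $(1-(r+1)/n)^m>\alpha$, and on that event the law of $\tilde U$ does not depend on $x$. Let $x\to\infty$. $\square$

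\section{\normalsize{Appendix 1}}
We prove Lemma \ref{logconcave}. We may assume that $q(0+)>0$. Then $q(1)>0$, since $q$ has mass to the right of $1$. Normalize so that $q(1)=1$, and write $q(0+)=e^\theta$. By log-concavity,
\[
q(1-v)\ge e^{\theta v}\quad(0\le v<1),\qquad q(1+v)\le e^{-\theta v}\quad(v\ge0).
\]
By assumption, $I:=\int_0^1vq(1-v)\,dv=\int_0^\infty vq(1+v)\,dv$. This forces $\theta\le1$, because $\int_0^1ve^v\,dv=1=\int_0^\infty ve^{-v}\,dv$. Jensen's inequality gives
\[
I\ge\tfrac12e^{2\theta/3},\qquad \int_0^1v^2q(1-v)\,dv\ge\tfrac13e^{3\theta/4}.
\]
For any $T>0$,
\[
\int_0^\infty v^2q(1+v)\,dv\ge TI-\int_0^Tv(T-v)q(1+v)\,dv\ge TI-\frac{T^3}6\max(1,e^{-\theta T}).
\]
If $0\le\theta\le1$, take $T=e^{\theta/3}$. The right side is then at least $e^\theta/3$, and
\[
e^{-\theta}\int(x-1)^2q(x)\,dx\ge\tfrac13\big(e^{-1/4}+1\big)>0.59 .
\]
If $\theta<0$, take $T=e^{5\theta/6}<1$. The right side is then at least $e^{3\theta/2}/3$, and
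\[
e^{-\theta}\int(x-1)^2q(x)\,dx\ge\tfrac13\big(e^{-\theta/4}+e^{\theta/2}\big)\ge4^{-1/3}>0.59,
\]
by the inequality between the arithmetic and geometric means. $\square$

\section{\normalsize{Appendix 2}}
We prove Lemma \ref{onesigma}. Let $M$ be the supremum of $P(\sum a_j(\eta_j-1)\ge1)$ over unit vectors $a$ of all finite lengths. Clearly $M>0$. Let $M_n$ be the maximum over
\[
\mathcal A_n:=\Big\{a\in\mathbb R^{n+1}:\ \sum a_j=-1,\ \sum a_j^2=1\Big\}.
\]
On $\mathcal A_n$ the probability in question equals $K(a)$. By scaling, this also shows that the second assertion of the lemma follows from the first.

We have $M_n\to M$. To see this, take a unit vector with sum $b$. Append $k$ entries equal to $t_k/k$, where $t_k\to-1-b$ solves $b+t=-\sqrt{1+t^2/k}$, and normalize. The new vector has sum $-1$, and its centered sum converges in law to the original one as $k\to\infty$.

For large $n$ we have $M_n>0$, so a maximizer $a\in\mathcal A_n$ has entries of both signs. The gradients of the two constraints are then independent, and Lemma \ref{identities}(a) gives $\rho(a_j)=A+Ba_j$ for all $j$, with Lagrange multipliers $A$ and $B$. The second identity in (\ref{id1}) gives $A=B$. Also $B>0$, because $\rho$ is positive at a positive entry. So $N(x)=2Bx$ in Lemma \ref{identities}(c).

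It follows that $a$ has just one positive value, say $k$ times, and just one negative value, say $l$ times. Its centered sum is therefore $\sigma_1Z_k-\sigma_2Z_l'$, where $Z_k$ and $Z_l'$ are independent standardized gamma variables with shapes $k$ and $l$, and
\[
\sigma_1,\sigma_2>0,\qquad \sigma_1^2+\sigma_2^2=1,\qquad \sigma_2\sqrt l=1+\sigma_1\sqrt k .
\]
These equations determine $\sigma_1$ and $\sigma_2$, and show that $l\ge2$.

Pass to a subsequence along which $\sigma_1$ converges, and each of $k$ and $l$ is constant or tends to infinity. The centered sums converge in law to a variable $Z$ with a density $f$, and $P(Z\ge1)=M$. If $k$ and $l$ both tend to infinity, then $Z$ is standard normal and the lemma is proved. We exclude the other cases.

For real $\delta$, and $\eta$ independent of $Z$, the variable $(Z+\delta(\eta-1))/\sqrt{1+\delta^2}$ has a continuous law. It is again a limit in law of sums of the kind considered. Hence
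\begin{equation}\label{perturb}
H(\delta):=P\big(Z+\delta(\eta-1)\ge\sqrt{1+\delta^2}\big)\le M .
\end{equation}
If $f$ is $C^1$ near $1$, Taylor's formula gives
\begin{equation}\label{taylor}
H(\delta)=M-\frac{\delta^2}2\big(f(1)+f'(1)\big)+o(\delta^2).
\end{equation}
If $f$ is smooth near $1$, the remainder is $\delta^3f''(1)/3+O(\delta^4)$.

Suppose that $k$ and $l$ are both constant. Then $Z$ is the centered sum of the maximizer itself. Deleting its zero entries does not change $\rho$, and leaves $d:=k+l\ge3$ entries with $\rho(a_j)=B(1+a_j)$. Apply (\ref{id1}) and (\ref{id2}) with $n=d-1$. They give $\rho(0)=B$ and $(d-2)\rho'(0)=dB$. The density $f$ is $C^1$, with $f(1)=\rho(0)$ and $f'(1)=-\rho'(0)$. So $f(1)+f'(1)<0$, and (\ref{taylor}) contradicts (\ref{perturb}).

Suppose that exactly one of $k$ and $l$ tends to infinity. Then the corresponding $\sigma_i$ tends to $0$, and $Z$ is $Z_k$ or $-Z_l'$. Put $\gamma:=k^{-1/2}$ in the first case and $\gamma:=-l^{-1/2}>-1$ in the second. Near $1$ the density is smooth and positive, with $f'(x)/f(x)=-(x+\gamma)/(1+\gamma x)$. Therefore
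\[
f(1)+f'(1)=0,\qquad f''(1)=\frac{2\gamma}{1+\gamma}f(1)\ne0 .
\]
A small $\delta$ of the same sign as $\gamma$ now contradicts (\ref{perturb}). Thus $M=1-\Phi(1)$. $\square$

\begin{thebibliography}{99}
\bibitem{BS} Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} \textbf{27}, 1115--1122.
\bibitem{BG} Bentkus, V. and G\"otze, F. (1996). The Berry--Esseen bound for Student's statistic. \emph{Ann. Probab.} \textbf{24}, 491--503.
\bibitem{CN} Cs\"org\H{o}, M. and Nasari, M. M. (2014). Inference from small and big data sets with error rates. arXiv preprint, April 2014.
\bibitem{DGG} Derumigny, A., Girard, L. and Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.
\bibitem{Ga} Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Math. Methods Statist.} \textbf{14}, 451--467.
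\bibitem{HJ} Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry--Esseen theorems for Edgeworth expansion. \emph{Ann. Statist.} \textbf{23}, 363--375.
\bibitem{HL} Hanley, J. A. and Lippman-Hand, A. (1983). If nothing goes wrong, is everything all right? \emph{JAMA} \textbf{249}, 1743--1745.
\bibitem{MR} Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
\bibitem{MP} Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. \emph{Proc. 22nd Conference on Learning Theory}.
\bibitem{Mi} Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
\bibitem{Or} Orabona, F. (2026). Leave-one-out testing by betting. arXiv:2612.40567.
\bibitem{RM} Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
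\bibitem{RU} Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{J. Banking Finance} \textbf{26}, 1443--1471.
\bibitem{RW} Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} \textbf{28}, 756--778.
\bibitem{Ru} Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Ann. Statist.} \textbf{9}, 130--134.
\bibitem{SB} Sz\'ekely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} \textbf{126}, 184--202.
\bibitem{VT} Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. arXiv preprint.
\end{thebibliography}

\end{document}
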